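# Fair Decision-making Over Every Time Window at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lodi, Sankaranarayanan and Wang round a solution of the probabilistic relaxation of the fairness-over-time problem to a $T$-period schedule, losing at most $L/T$ in unfairness. The horizon $T$ must be known beforehand, and $L$ can grow linearly with the number of decisions in the solution. We remove both restrictions for objectives that are Lipschitz in the distribution functions of the $n$ stakeholders' utilities. There is one infinite schedule in which every $T$ consecutive periods, for every $T\ge n$, lose $O(\sqrt{n\ln(eT/n)}/T)$. Shorter windows lose $O(1/\sqrt T)$. For $n\ge3$ these bounds are optimal in both $n$ and $T$, even against schedules designed for a single known horizon. An efficient randomized algorithm attains them in expectation at every horizon. The proof rests on a dimension-free rearrangement theorem for vectors.

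## 1 Introduction

When a decision affects several stakeholders, no single alternative may treat them equally. Repetition helps, because they can take turns at being favored. Lodi, Sankaranarayanan and Wang (2022), henceforth LSW, model this by letting each stakeholder summarize a stream of utilities through a general aggregation function. Their probabilistic relaxation chooses a frequency for each of $k$ decisions. Their main theorem converts these frequencies into a $T$-period schedule with a loss of at most $L/T$, where $L$ is the Lipschitz constant of the objective in the maximum norm of the frequencies.

**Fairness over every window.** That guarantee applies on one date. A service may be audited earlier, and its users arrive and leave at different times. It is therefore natural to require fairness over every stretch of consecutive periods. The guarantee should also not depend on $k$, which can be very large when decisions are tours or matchings. We ask what these two requirements cost.

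**Contributions.** Throughout, $C$ and $c$ denote positive absolute constants that may change between occurrences, and
$$
\Psi(s)=\begin{cases}s,&0\le s\le n,\\ n\,(1+\ln(s/n)),&s\ge n.\end{cases}
$$
Let $\Lambda$ be the Lipschitz constant of the objective in the stakeholders' distribution functions (Definition 2.2). In these terms, the rounding of LSW guarantees a loss of at most $k\Lambda/T$. We prove the following.

1. One infinite schedule loses at most $C\Lambda\sqrt{\Psi(T)}/T$ on every window of every length $T$ (Theorem 4.2(a)).
2. Random sampling and box-constrained least squares attain this bound in expectation on every initial window (Theorem 4.2(b)).
3. For $n\ge3$, a loss of this order can be unavoidable even when $T$ is known (Theorem 4.3).

The first item is the main result. Together with the third, it shows that serving all windows costs only a constant factor in the worst case.

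**Literature Review.** Balan et al. (2008) study fair sequences with an unknown end, and Alamdari et al. (2024) formulate anytime fairness. Tijdeman (1980) keeps the count of every decision within one of its quota at all times. This serves all windows, with loss $O(k\Lambda/T)$. For one uniformly distributed quantity, $\sqrt{\ln T}/T$ is the optimal Wasserstein rate for initial segments of a sequence; see Graham (2020).

For a fixed horizon, Reis and Rothvoss (2022) reduce rounding to discrepancy. The relevant quantity here is the root-mean-square discrepancy of $n$ permutations of $s$ points. It is $O(\sqrt{n\ln s})$ by work of Spencer, Srinivasan and Tetali and of Larsen, as recorded by Franks (2018), who proves a lower bound of order $\sqrt{\ln s}$ for six permutations. We therefore claim no novelty for the rate $\sqrt{n\ln T}/T$ at one fixed horizon. Serving all horizons by recursive halving adds one error per level, and gives $\sqrt n\ln T/T$ even if the errors add in squares. Our theorem removes this extra factor.

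Ordering vectors to keep their partial sums small is the Steinitz problem, which Harvey and Samadi (2014) applied to the approximation of distributions. For $N$ unit vectors in $\mathbb R^d$, Banaszczyk (2012) obtained $O(\sqrt d+\sqrt{\ln N})$. Dutta et al. (2026) give algorithmic bounds, and OpenAI (2026) obtains $O(\sqrt d)$. In our setting $d$ can be as large as $k$, and we do not use these results.

Our construction borrows the corner-cutting rule of Chaikin (1974), the iterated truncation of Lyubarskii and Vershynin (2010), and the determinant argument for online leverage scores of Cohen et al. (2016). The comparison of a zonotope with a random part of it follows the approach of Talagrand (1990). The lower bound uses a martingale, as Franks does, and the small-ball argument of Koltchinskii and Mendelson (2015).

**Paper Organization.** Section 2 sets up the problem. Section 3 gives the rearrangement theorem, and Section 4 applies it to the relaxation. Section 5 discusses limitations. All proofs are in the Appendix.

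## 2 Motivation & Problem Setting

Each feasible decision $\mathbf x$ gives stakeholder $i\in[n]$ a utility $u_i(\mathbf x)$. An unfairness function $\phi:\mathbb R^n\to\mathbb R_{\ge0}$ is symmetric and vanishes exactly on constant vectors.

**Definition 2.1 (Aggregation function; LSW).** An aggregation function is a real function of finite utility sequences that is unchanged when a sequence is permuted or repeated.

Stakeholder $i$ uses an aggregation function $\vartheta_i$. As LSW allow, these may differ between stakeholders. The unfairness of a finite schedule is $\phi$ applied to the $n$ aggregated utilities. It depends only on the vector $q$ of decision frequencies, and we write it as $\Phi(q)$.

A solution of the *probabilistic relaxation* is a positive probability vector $p$ on feasible decisions $\mathbf x^1,\dots,\mathbf x^k$. Its value is $\hat\phi=\Phi(p)$. For irrational $p$, the aggregated utilities are defined by lower limits along rational vectors.

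**Example 2.1.** Let $k$ be even. Decision $j$ gives $j/k$ to one stakeholder and $(k+1)/(2k)$ to another. Both average their utilities, and $\phi$ is the gap between them. The uniform $p$ is perfectly fair, but $L\ge k/4$. For $T\le k/2$, the rounding of LSW selects decisions $1,\dots,T$ and has unfairness at least $1/4$.

The maximum norm ignores the fact that decisions with similar utilities can replace each other. The following distance takes this into account.

**Definition 2.2 (Regular solution).** Given probability measures $\lambda_1,\dots,\lambda_n$ on $\mathbb R$, put
$$
\mathrm{dist}_i(q,p)^2=\int\Big(\sum_{j:\,u_i(\mathbf x^j)\ge z}(q_j-p_j)\Big)^2d\lambda_i(z),\qquad
\mathrm{dist}_\lambda(q,p)^2=\frac1n\sum_{i=1}^n\mathrm{dist}_i(q,p)^2 .
$$
The solution $p$ is *$\Lambda$-regular* if, for some such measures,
$$\Phi(q)\le\hat\phi+\Lambda\,\mathrm{dist}_\lambda(q,p)$$
for all rational probability vectors $q$ on $\mathbf x^1,\dots,\mathbf x^k$.

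Since $\mathrm{dist}_\lambda(q,p)\le k\|q-p\|_\infty$, the rounding of LSW loses at most $k\Lambda/T$.

## 3 The window-balanced rearrangement

**Definition 3.1 (Compressible family).** A finite family $(v_x)_{x\in X}$ in the unit ball of a Euclidean space is *$n$-compressible* if, for every integer $r\ge1$, all its members lie within distance $r^{-1/2}$ of some subspace of dimension at most $nr$.

Replacing $v_x$ by $(v_x,1)/\sqrt2$ at most doubles $n$ and $\Psi$. We may therefore assume that every $v_x$ has last coordinate $1/\sqrt2$. Write $Vf=\sum_xf(x)v_x$.

### 3.1 The cost of correcting noise

For $A\subseteq X$, $x\in A$ and $w>0$, define
$$
h_A(y)=\sum_{x\in A}|\langle v_x,y\rangle|,\qquad M_A=\sum_{x\in A}v_xv_x^\top,\qquad \mathrm{lev}_x(w;A)=v_x^\top(wI+M_A)^{-1}v_x,
$$
$$
\omega_x(A)=\sup_{w>0}\,w\,\mathrm{lev}_x(w;A)^3,\qquad \Omega(A)=\sum_{x\in A}\omega_x(A).
$$
We have $0<\omega_x(A)\le1$, because $0<\mathrm{lev}_x(w;A)\le\min\{1,1/w\}$. The weight $\omega_x(A)$ measures how hard it is to replace $x$ by other members of $A$. The first lemma charges each element when it leaves a shrinking set.

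**Lemma 3.1.** For an $n$-compressible family and subsets $W_0\supseteq\dots\supseteq W_m$,
$$
\sum_{l<m}\ \sum_{x\in W_l\setminus W_{l+1}}\omega_x(W_l)\le C\,\Psi(|W_0|).
$$
In particular, $\Omega(A)\le C\Psi(|A|)$.

The second lemma shows that small coefficients can cancel sampling noise, up to a residual controlled by the same weights.

**Lemma 3.2.** Let $\gamma>0$, and let $(\Delta_x)_{x\in A}$ be independent random variables with mean zero and $|\Delta_x|\le2$. Then both
$$
\max_{\|y\|\le1}\Big\{\sum_{x\in A}\Delta_x\langle v_x,y\rangle-\gamma h_A(y)\Big\}
\quad\text{and}\quad
\max_{\|y\|\le1}\Big\{\sum_{x\in A}\Delta_x|\langle v_x,y\rangle|-\gamma h_A(y)\Big\}
$$
have second moment at most $C_\gamma\Omega(A)$, where $C_\gamma$ depends only on $\gamma$.

These lemmas are proved in A.1 and A.2.

### 3.2 The refinement scheme

Let $|X|=N=2^\nu$. At level $l=0,\dots,\nu$, each $x$ has a position $c_x\in\mathbb Z$ and a fraction $\beta_x\in[0.49,0.51]$. For $j\in\mathbb Z$, define the cell $A_j=\{x:c_x\equiv j \pmod{2^l}\}$ and
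$$
f_j(x)=\Big\lceil\frac{j-c_x}{2^l}\Big\rceil+\beta_x\mathbf 1\{x\in A_j\},\qquad
e_j=Vf_j-\frac{j+1/2}{2^l}\,V\mathbf 1. \tag{3.1}
$$
This describes a periodic schedule with $2^l$ cells per period. The vector $f_j$ is the cumulative use of the elements at the middle of cell $j$, and $e_j$ is the error there. We start with $c_x=0$ and $\beta_x=1/2$, so all errors vanish at level $0$.

Primes refer to the next level. For any sequence $(f_j)$, write
$$
\bar f_{2a+1}=\tfrac34f_a+\tfrac14f_{a+1},\qquad \bar f_{2a+2}=\tfrac14f_a+\tfrac34f_{a+1}. \tag{3.2}
$$
We call $a$ and $a+1$ the *parents* of $2a+1$ and $2a+2$. One refinement consists of two steps.

1. **Move.** Independently for each $x$, draw $c'_x$ from $2c_x-1,\ 2c_x,\ 2c_x+1,\ 2c_x+2$, with respective probabilities $\frac{\beta_x}2,\frac{\beta_x}2,\frac{1-\beta_x}2,\frac{1-\beta_x}2$. Let $\tilde f_i$ be given by (3.1) at level $l+1$, with these positions and all fractions equal to $1/2$. Put $\Delta_i=\tilde f_i-\bar f_i$.
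2. **Correct.** For each new cell $A'_i$, choose $b\in[-0.01,0.01]^{A'_i}$, extended by zero, to minimize the norm of $\xi_i=V(\Delta_i-b)$. Set $\beta'_x=1/2-b_x$ for $x\in A_i'$.

The vector $\Delta_i$ depends only on $i$ modulo $2^{l+1}$, so the correction is well defined. By construction,
$$
e'_i=\bar e_i+\xi_i. \tag{3.3}
$$
At level $\nu$, list the cells $A_0,\dots,A_{N-1}$ in turn, ordering each cell arbitrarily.

**Theorem 3.3.** Let $(v_x)_{x\in X}$ be $n$-compressible, with $|X|=N=2^\nu$ and mean $\bar v$.

(a) There is an ordering $x_1,\dots,x_N$ of $X$ such that, whenever $0\le t<t+T\le N$,
$$
\Big\|\sum_{s=t+1}^{t+T}(v_{x_s}-\bar v)\Big\|^2\le C\,\Psi(T).
$$

(b) The random ordering above satisfies this inequality in expectation for $t=0$ and every $T\le N$.

The proof is in A.3. A single level can contribute a squared error of order $\Psi(T)$. Lemma 3.1 shows that all the relevant levels together contribute no more than this order.

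## 4 Rounding the Probabilistic Relaxation

We first check regularity for the usual aggregation functions.

**Lemma 4.1.** Suppose that $|\phi(y)-\phi(y')|\le\Lambda_0\|y-y'\|_2/\sqrt n$. Then $p$ is $(\Lambda_0\max_i\Lambda_i)$-regular if each $\vartheta_i$ is of one of the following kinds.

1. Utilities lie in $[0,1]$, and $|\vartheta_i(u)-\vartheta_i(u')|\le\frac{\Lambda_i}T\sum_t|u_t-u'_t|$ for sequences of any common length $T$. This includes the average ($\Lambda_i=1$) and the mean absolute deviation ($\Lambda_i=2$).
2. $\vartheta_i$ is the fraction of periods in which a threshold is reached, and $\Lambda_i=1$.
3. $\vartheta_i$ is the minimum or maximum, the extreme utility has mass $\delta$ under $p$, and $\Lambda_i=1/\delta$.
4. $\vartheta_i$ is the $\rho$-th percentile, $\rho$ is at distance at least $\delta>0$ from every value of the stakeholder's distribution function under $p$, and $\Lambda_i=\sqrt2/\delta$.

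The proof is in B.1. The standard deviation across stakeholders has $\Lambda_0=1$. For the range $\max_iy_i-\min_iy_i$ one can take $\Lambda_0=\sqrt{2n}$.

We now state the main result.

**Theorem 4.2.** Let $p$ be a $\Lambda$-regular solution of the probabilistic relaxation, with $k$ decisions and value $\hat\phi$.

(a) There is an infinite sequence of these decisions in which, for every $T\ge1$, every $T$ consecutive terms have unfairness at most
$$
\hat\phi+C\Lambda\frac{\sqrt{\Psi(T)}}T. \tag{4.1}
$$

(b) Given any $N$, a randomized algorithm outputs $N$ decisions such that, for every $T\le N$, the first $T$ have expected unfairness at most (4.1). Its input is $p$ and the numbers $\lambda_i((-\infty,u_i(\mathbf x^j)])$. It solves $O(kN)$ box-constrained least-squares problems in $O(kN)$ variables each, and otherwise uses polynomially many arithmetic operations and random draws.

The proof is in B.2. With $\eta=\epsilon/\Lambda\le1$, every window of length
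$$
T\ \ge\ C\min\Big\{\frac1{\eta^2},\ \frac1\eta\sqrt{n\ln\Big(2+\frac1{n\eta^2}\Big)}\Big\}
$$
has unfairness at most $\hat\phi+\epsilon$. The corresponding guarantee of LSW needs $T\ge k/\eta$ and covers one window.

**Theorem 4.3.** For all $n\ge3$ and $T\ge1$, there is an instance whose relaxation has a $1$-regular solution of value $0$, while every schedule of length at most $T$ has unfairness at least $c\sqrt{\Psi(T)}/T$. In this instance $\phi$ is the standard deviation, and each $\vartheta_i$ is of the first kind in Lemma 4.1, with $\Lambda_i=1$.

The proof is in B.3.

**Example 4.1 (Continuation of Example 2.1).** The uniform solution is $2$-regular. Hence one schedule has unfairness $O(\sqrt{\ln(2T)}/T)$ on all windows of length $T$, however large $k$ is.

## 5 Discussion

For regular solutions and $n\ge3$, the worst-case loss from rounding has order $\Lambda\sqrt{\Psi(T)}/T$. The order is the same whether the planner serves one known horizon or all windows at once.

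**Limitations and future work.** Part (a) of Theorem 4.2 is an existence result. We do not know how to test efficiently the events to which its proof applies the local lemma.

For the range, our bound has order $n\sqrt{\ln(eT/n)}/T$ when $T\ge n$. The range is at least the standard deviation, so Theorem 4.3 shows that the dependence on $T$ is optimal. A factor $\sqrt n$ remains open in this case.

Finally, optimality refers to the whole regular class. Tijdeman's bound is better when $k$ is very small. For averages alone, the Euclidean Steinitz theorem in dimension $n$ removes the logarithm.

# Appendix

We use that $\Psi$ is increasing, $\Psi(as)\le a\Psi(s)$ for $a\ge1$, $\Psi(s+s')\le\Psi(s)+s'$, and $\Psi(s)\ge1+\ln s$ for $s\ge1$.

## A Proofs in Section 3

### A.1 Proof of Lemma 3.1

Let $S\subseteq X$ have $s$ elements, and let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $M_S$. Compressibility gives $\sum_{a>nr}\mu_a\le s/r$. For $a\ge2n$, taking $r=\lfloor a/(2n)\rfloor$ gives $\mu_a\le8sn/a^2$. For $a<2n$, the same bound follows from $\mu_a\le s/a$. Hence
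$$
\ln\det(I+M_S/w)\le\int_0^\infty\ln\Big(1+\frac{8sn}{wa^2}\Big)da=\pi\sqrt{8sn/w}.
$$

For $x\in W_l\setminus W_{l+1}$, put $A(x)=W_l$. Fix $w,\eta>0$, and let $S$ consist of those $x$ with $\mathrm{lev}_x(w;A(x))\ge\eta$. List $S$ as $x_1,\dots,x_s$, with later departures first, and put $S_a=\{x_1,\dots,x_a\}$. Then $S_a\subseteq A(x_a)$, so
$$
\frac{\det(wI+M_{S_{a-1}})}{\det(wI+M_{S_a})}=1-\mathrm{lev}_{x_a}(w;S_a)\le e^{-\eta}.
$$
Thus $s\eta\le\pi\sqrt{8sn/w}$, which gives $s\le Cn/(w\eta^2)$.

If $\omega_x(A(x))>\tau>0$, then some $w>\tau$ satisfies $w\,\mathrm{lev}_x(w;A(x))^3>\tau$. Leverage decreases in $w$, so $\mathrm{lev}_x(2^q\tau;A(x))>2^{-(q+1)/3}$ for some integer $q\ge0$. The number of such $x$ is at most
$$
\sum_{q\ge0}\frac{Cn\,2^{2(q+1)/3}}{2^q\tau}\le\frac{Cn}\tau .
$$
The $a$-th largest weight is therefore at most $\min\{1,Cn/a\}$. Summing over $a\le|W_0|$ proves the first claim. The chain $A\supseteq\emptyset$ gives the second. ∎

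### A.2 Proof of Lemma 3.2

**Reduction to Gaussian noise.** Both maxima are nonnegative convex functions of $\Delta$, so their squares are convex. By Jensen's inequality, we may replace each $\Delta_x$ by $2\varepsilon_x$, with independent uniform signs $\varepsilon_x$.

For continuous functions $F$ and $a$ on the unit ball, compare the pair $\max(F\pm|a|)$ with the pair $\max(F\pm a)$. Their larger members agree. The smaller member of the second pair is at least that of the first. Removing the absolute values one coordinate at a time thus reduces the second maximum to the first.

Restrict $V$ to $\mathbb R^A$ and let $Z=V[-1,1]^A$, whose support function is $h_A$. The first maximum is the distance from $V\Delta$ to $\gamma Z$. Jensen's inequality lets us replace $\varepsilon$ by $\sqrt{\pi/2}\,g$, with $g$ standard Gaussian. After rescaling $\gamma$, it suffices to prove
$$
\mathbb E\,\mathrm{dist}(Vg,\gamma Z)^2\le C_\gamma\Omega(A).
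$$

**Iterated truncation.** For $q\in\mathbb Z$, let $P_q=V^\top(2^qI+M_A)^{-1}V$. Then $0\preceq P_q\preceq I$, and its diagonal entries are $\mathrm{lev}_x(2^q;A)$. Put $q_x=\lceil\log_2\omega_x(A)\rceil$ and $q_*=\min_xq_x$. Define
$$
t_{x,q}=0\quad(q<q_x),\qquad t_{x,q}=\frac{\gamma}{2(1+q-q_x)^2}\quad(q\ge q_x),
$$
so that $\sum_qt_{x,q}\le\gamma$.

Start from $o_{q_*}=g$. Obtain $b_q$ by clipping each coordinate $x$ of $P_qo_q$ to $[-t_{x,q},t_{x,q}]$, and set $o_{q+1}=P_qo_q-b_q$. Each $o_q$ is an odd, $1$-Lipschitz function of $g$, and $\|o_{q+1}\|\le2^{-q}\|M_A\|\|g\|$. Therefore
$$
g=\sum_{q\ge q_*}b_q+\sum_{q\ge q_*}(I-P_q)o_q,
$$
and $V$ maps the first sum into $\gamma Z$.

For $\mu\ge0$, we have $\sum_q2^q\mu/(2^q+\mu)^2\le4$. Diagonalizing $M_A$ then gives $\sum_q2^{-q}\|(I-P_q)V^\top y\|^2\le4\|y\|^2$. By Cauchy–Schwarz,
$$
\mathrm{dist}(Vg,\gamma Z)^2\le\Big\|\sum_qV(I-P_q)o_q\Big\|^2\le4\sum_q2^q\|o_q\|^2. \tag{A.1}
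$$

An odd, $\sqrt\kappa$-Lipschitz real function $Y$ of $g$ has mean zero. Gaussian concentration gives $\mathbb P(|Y|>t)\le2e^{-t^2/(2\kappa)}$, and integration gives $\mathbb E(|Y|-t)_+^2\le4\kappa e^{-t^2/(2\kappa)}$. In particular, $\mathbb E\,o_q(x)^2\le4$ for all $q$.

Now let $q=q_x+s$ with $s\ge0$. Row $x$ of $P_q$ has squared norm at most $\mathrm{lev}_x(2^q;A)$, which is at most $2^{-s/3}$ by the definition of $\omega_x$. Applying the last estimate to $Y=(P_qo_q)(x)$ yields
$$
\mathbb E\,o_{q+1}(x)^2\le4\exp\Big(-\frac{\gamma^22^{s/3}}{8(1+s)^4}\Big).
$$
Hence $\sum_q2^q\,\mathbb E\,o_q(x)^2\le C_\gamma2^{q_x}\le2C_\gamma\omega_x(A)$. Summing over $x$ in (A.1) completes the proof. ∎

### A.3 Proof of Theorem 3.3

**Step 1: one random move.** Condition on the state at level $l$. Regard $x$ as having a copy at each position $c_x+2^ls$, $s\in\mathbb Z$, with all copies making the same move. Up to a fixed normalization, a copy contributes $1$, $\beta_x$ or $0$ to $f_j(x)$ according as it lies before, at or after $j$.

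Let $i$ have parents $a,a+1$. Copies before $a$ move to positions before $i$, and copies after $a+1$ move to positions after $i$. The remaining expected contributions to $\tilde f_i$ are as follows.

| Old position | $i=2a+1$ | $i=2a+2$ |
|---|---|---|
| $a$ | $\beta_x+(1-\beta_x)/4$ | $\beta_x+3(1-\beta_x)/4$ |
| $a+1$ | $\beta_x/4$ | $3\beta_x/4$ |

These agree with (3.2). So the coordinates of $\Delta_i$ are independent, have mean zero and are bounded by $2$ in absolute value. Both $A'_i$ and the support of $\Delta_i$ lie in $A_a\cup A_{a+1}$. Also, coordinatewise,
$$
\lfloor f_a\rfloor\le f'_i\le\lceil f_{a+1}\rceil. \tag{A.2}
$$
Write $h_j=h_{A_j}$. The move probabilities give
$$
0.245\,(h_a+h_{a+1})\le\mathbb E h'_i\le0.255\,(h_a+h_{a+1}). \tag{A.3}
$$

**Step 2: local estimates.** Fix $j$ and put $W=A_{j-1}\cup A_j\cup A_{j+1}$. Let $\sigma\ge0$ be the least number such that, for all $y$ and all $i\in\{2j-1,\dots,2j+2\}$,
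$$
\max\big\{\langle V\Delta_i,y\rangle,\ |h'_i(y)-\mathbb Eh'_i(y)|\big\}\le\frac{h_W(y)}{4000}+\sigma\|y\|. \tag{A.4}
$$
Lemma 3.2 gives $\mathbb E\sigma^2\le C_0\Omega(W)$, with $C_0$ absolute.

For either $j'\in\{2j,2j+1\}$, let $W'=A'_{j'-1}\cup A'_{j'}\cup A'_{j'+1}$. Then $W'\subseteq W$. Put $R=\sum_{x\in W\setminus W'}\omega_x(W)$. If $l\ge1$, the four possible moves of an element lead to distinct cells, so it lies in $W'$ with probability at most $0.765$. Thus $\mathbb ER\ge0.235\,\Omega(W)$. Since the weights are at most $1$, also $\operatorname{Var}R\le\Omega(W)/4$.

Call $j$ *bad* if $\sigma^2>32C_0\Omega(W)$, or if $l\ge1$ and $R<\Omega(W)/5-120$ for one of the two choices of $j'$. By the inequalities of Markov and Chebyshev, this has probability at most $1/32+2/64=1/16$.

There is one such event for each $j$ modulo $2^l$. It depends only on the moves of the elements of $W$, so it is independent of the collection of all but at most four other events. The Lovász local lemma says that events of probability at most $p_0$ and dependency degree at most $d_0$ can all be avoided if $ep_0(d_0+1)\le1$. Since $5e/16<1$, some outcome has no bad index.

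For (a), select such an outcome at each level in turn. For (b), keep the random moves. Both constructions satisfy (A.4) and
$$
\mathbb E\sigma^2\le C\,\mathbb E\Omega(W),\qquad \mathbb E\Omega(W)\le5\,\mathbb ER+C\quad(\text{the latter for }l\ge1). \tag{A.5}
$$
In (A.5) and below, $\mathbb E$ is the unconditional expectation in case (b) and is omitted in case (a).

**Step 3: one level along a path.** Fix a final index $j_\nu$ and put $j_l=\lfloor j_{l+1}/2\rfloor$. Let $I_l=\{j_l-1,j_l,j_l+1\}$. All parents of members of $I_{l+1}$ lie in $I_l$. Let $W_l,\sigma_l,R_l$ be the quantities of Step 2 along this path, and put $m_l=N/2^l$.

Call $2a+1$ and $2a+2$ *twins*. Let $D_l\ge0$ be the least number such that, for adjacent $i,i'\in I_l$ and all $y$,
$$
h_i(y)\le\kappa\,h_{i'}(y)+D_l\|y\|,
$$
where $\kappa=3/2$ for twins and $\kappa=3$ otherwise. Let $\delta_l$ be the largest value of $\|e_i-e_{i'}\|$ over these pairs. Then $D_0=\delta_0=0$. Put $\rho_l=\sigma_l+D_l/4000$.

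Take $i\in I_{l+1}$, with parents $a,a+1$, and let $H=h_a+h_{a+1}$. We have $h_{W_l}(y)\le4H(y)+D_l\|y\|$. So (A.3) and (A.4) give
$$
\begin{aligned}
&0.24H(y)-\rho_l\|y\|\le h'_i(y)\le0.26H(y)+\rho_l\|y\|,\\
&\langle V\Delta_i,y\rangle\le0.001H(y)+\rho_l\|y\|\le0.005\,h'_i(y)+2\rho_l\|y\|.
\end{aligned}\tag{A.6}
$$
Optimality of the least-squares correction means that $\langle V\Delta_i,\xi_i\rangle=\|\xi_i\|^2+0.01\,h'_i(\xi_i)$. Hence $\|\xi_i\|^2+0.005\,h'_i(\xi_i)\le2\rho_l\|\xi_i\|$, and
$$
\|\xi_i\|\le2\rho_l,\qquad h'_i(\xi_i)\le200\rho_l^2. \tag{A.7}
$$

We next show that
$$
\delta_{l+1}\le0.5\,\delta_l+4\rho_l,\qquad D_{l+1}\le0.58\,D_l+4\rho_l. \tag{A.8}
$$
The first inequality follows from (3.2), (3.3) and (A.7). For the second, evaluate all functions at a unit vector. Twins have the same parents, so (A.6) bounds their contribution to $D_{l+1}$ by $3\rho_l$. The other adjacent pair is $\{2j,2j+1\}$, with $j=j_l$. For this pair,
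$$
h'_{2j}-3h'_{2j+1}\le0.26h_{j-1}-0.46h_j-0.72h_{j+1}+4\rho_l.
$$
If $j-1$ and $j$ are twins, the right side is at most $0.26D_l+4\rho_l$. Otherwise $j$ and $j+1$ are twins. Then $h_{j-1}\le3h_j+D_l$ and $h_j\le1.5h_{j+1}+D_l$ bound it by $0.58D_l+4\rho_l$. The reverse comparison is symmetric, and (A.8) follows.

**Step 4: cell sizes.** We have $f_{j_l+1}-f_{j_l-1}\ge0.49\cdot\mathbf 1_{W_l}$. The last coordinate of (3.1) therefore gives
$$
|W_l|\le6(m_l+\delta_l).
$$
Let $U_l=(\mathbb E(\delta_l+D_l)^2)^{1/2}$. By (A.5) and Lemma 3.1,
$$
\mathbb E\sigma_l^2\le C\,\mathbb E\Psi(|W_l|)\le C(\Psi(m_l)+U_l).
$$
Now (A.8) and the arithmetic–geometric mean inequality give
$$
U_{l+1}\le0.6\,U_l+8(\mathbb E\sigma_l^2)^{1/2}\le\tfrac23U_l+C\sqrt{\Psi(m_l)}.
$$
Since $\Psi(m_l)\le2\Psi(m_{l+1})$ and $\frac23\sqrt2<1$, induction yields
$$
U_l^2\le C\Psi(m_l),\qquad \mathbb E\Psi(|W_l|)\le C\Psi(m_l),\qquad \mathbb E|W_\nu|^2\le C. \tag{A.9}
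$$

**Step 5: summing over levels.** Fix a level $l_0$. Lemma 3.1 bounds both $\Omega(W_{l_0})$ and $\sum_{l\ge l_0}R_l$ by $C\Psi(|W_{l_0}|)$. Moreover, $\nu-l_0=\log_2m_{l_0}\le C\Psi(m_{l_0})$. Thus (A.5) and (A.9) give $\mathbb E\sum_{l\ge l_0}\sigma_l^2\le C\Psi(m_{l_0})$.

By (A.8), $D_{l+1}\le0.6D_l+4\sigma_l$, so $D_{l+1}^2\le0.6D_l^2+40\sigma_l^2$. Summing and using (A.9), we obtain
$$
\mathbb E\sum_{l=l_0}^{\nu-1}(\rho_l^2+D_{l+1}^2)\le C\Psi(m_{l_0}). \tag{A.10}
$$

It remains to control the inner products between residuals. Superscripts now indicate levels. Let $\alpha_\nu$ be the point mass at $j_\nu$. Obtain the probability vector $\alpha_l$ on $I_l$ by passing the mass of $\alpha_{l+1}$ to parents, with the weights in (3.2). Put $F_l=\sum_i\alpha_l(i)f_i^l$. Then
$$
\zeta_l:=V(F_{l+1}-F_l)=\sum_{i\in I_{l+1}}\alpha_{l+1}(i)\,\xi_i ,
$$
so $\|\zeta_l\|\le2\rho_l$.

For each $i\in I_{l+1}$, the definition of $D_{l+1}$ gives $h_{W_{l+1}}(y)\le13h'_i(y)+5D_{l+1}\|y\|$. By (A.7) and convexity,
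$$
h_{W_{l+1}}(\zeta_l)\le C(\rho_l^2+D_{l+1}^2).
$$

Each $F_{l+1}-F_l$ is supported on $W_l$, so $F_\nu-F_{l+1}$ is supported on $W_{l+1}$. Its entries have absolute value at most $3$. Indeed, $F_l(x)$ lies in the interval $[\lfloor f^l_{j_l-1}(x)\rfloor,\lceil f^l_{j_l+1}(x)\rceil]$. These intervals are nested by (A.2), and the first has length $3$. Consequently,
$$
\Big\|\sum_{l\ge l_0}\zeta_l\Big\|^2=\sum_{l\ge l_0}\Big(\|\zeta_l\|^2+2\langle\zeta_l,V(F_\nu-F_{l+1})\rangle\Big)\le\sum_{l\ge l_0}\big(4\rho_l^2+6h_{W_{l+1}}(\zeta_l)\big).
$$
By (3.3), $\sum_{l\ge l_0}\zeta_l=e^\nu_{j_\nu}-\sum_i\alpha_{l_0}(i)e_i^{l_0}$. The last average is within $\delta_{l_0}$ of $e^{l_0}_{j_{l_0}}$. So (A.9) and (A.10) imply
$$
\mathbb E\|e^\nu_{j_\nu}-e^{l_0}_{j_{l_0}}\|^2\le C\Psi(m_{l_0}). \tag{A.11}
$$

**Step 6: windows.** Let $0\le j<j+s\le N$, and choose $l_0$ with $s\le m_{l_0}<2s$. At level $l_0$, the paths of $j$ and $j+s$ are at most one index apart. Hence (A.9) and (A.11) give $\mathbb E\|e^\nu_{j+s}-e^\nu_j\|^2\le C\Psi(s)$.

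At level $\nu$, the set $S=A_j\cup\dots\cup A_{j+s-1}$ has indicator $\lfloor f_{j+s}\rfloor-\lfloor f_j\rfloor$. The cell sizes have bounded second moments by (A.9). Therefore
$$
\mathbb E\|V\mathbf 1_S-s\bar v\|^2\le C\Psi(s),\qquad \mathbb E(|S|-s)^2\le C\Psi(s), \tag{A.12}
$$
where the second bound comes from the last coordinate in the first.

For (b), take $j=0$ and $s=T$. The first $T$ elements of the ordering differ from $S$ in $\big||S|-T\big|$ elements, so (A.12) proves the claim.

For (a), all these bounds hold without expectations, and every final cell has at most $C$ elements. Given $T$ consecutive elements, let $S$ run from the first to the last cell that meets them. Then $S$ contains at most $C$ further elements. By (A.12), $s\le T+C+C\sqrt s$, so $s\le CT$. The two bounds in (A.12) now give the claim. ∎

## B Proofs in Section 4

### B.1 Proof of Lemma 4.1

It suffices to bound the change in the $i$-th aggregated utility by $\Lambda_i\,\mathrm{dist}_i(q,p)$.

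In case 1, let $\lambda_i$ be Lebesgue measure on $[0,1]$. Comparing sorted sequences of a common length shows that $\vartheta_i$ is $\Lambda_i$-Lipschitz in the $1$-Wasserstein distance. This extends to irrational $p$ by continuity. That distance is the $L_1$ distance between distribution functions, which is at most $\mathrm{dist}_i$.

In case 2, take the point mass at the threshold.

In case 3, take the point mass at a threshold that separates the extreme utility from the others. The aggregate changes only if that utility loses all its mass.

In case 4, put mass $1/2$ at the percentile and mass $1/2$ just above it, below any larger utility. The percentile changes only if one of the two tail probabilities changes by at least $\delta$. This forces $\mathrm{dist}_i\ge\delta/\sqrt2$.

In cases 3 and 4, utilities are measured on the scale $[0,1]$, as in case 1, so a change in the aggregate is at most $1$. On another scale, multiply $\Lambda_i$ by the width of the utility range. ∎

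### B.2 Proof of Theorem 4.2

Associate with decision $j$ the vector
$$
v_j=n^{-1/2}\big(\mathbf 1_{(-\infty,\,u_i(\mathbf x^j)]}\big)_{i\in[n]}\in\bigoplus_iL_2(\lambda_i),
$$
and work in the finite-dimensional space spanned by the components. Then $\|v_j\|\le1$ and $\mathrm{dist}_\lambda(q,p)=\|\sum_j(q_j-p_j)v_j\|$.

For each $i$, sort the half-lines into $r$ groups whose $\lambda_i$-measures lie in intervals of length $1/r$. Choose one representative from each nonempty group. The half-lines are nested, so each indicator is within $r^{-1/2}$ of its representative. The representatives span at most $nr$ dimensions. Thus every finite multiset of the $v_j$ is $n$-compressible.

For a power of two $N'$, take a multiset of $N'$ decisions whose multiplicities are within one of $N'p_j$. Its mean vector is within $k/N'$ of $\sum_jp_jv_j$. Theorem 3.3(a) orders it so that the frequency vector $q$ of each window of length $T$ satisfies
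$$
\mathrm{dist}_\lambda(q,p)\le C\frac{\sqrt{\Psi(T)}}T+\frac k{N'}.
$$
Let $N'\to\infty$. There are finitely many decisions, so along a subsequence every position of the ordering is eventually constant. The limit sequence satisfies the inequality without its last term. Regularity proves (a).

For (b), choose $kN\le N'<2kN$ and apply Theorem 3.3(b). For $T\le N$, we have $k/N'\le1/T\le\sqrt{\Psi(T)}/T$. The scheme solves one least-squares problem per cell, fewer than $2N'$ in total. It needs only the inner products
$$
\langle v_j,v_{j'}\rangle=\frac1n\sum_i\lambda_i\big((-\infty,\min\{u_i(\mathbf x^j),u_i(\mathbf x^{j'})\}]\big),
$$
which are determined by the input. ∎

### B.3 Proof of Theorem 4.3

**Test vectors.** Put $G=\lfloor n/3\rfloor$. There is an absolute constant $K$ with the following property. If $d=1$ or $d\le G/K$, there are $a_1,\dots,a_G\in\{0,1\}^d$ such that
$$
\#\{g:|\langle a_g,y\rangle|\ge\|y\|/4\}\ge G/16\qquad\text{for all }y\in\mathbb R^d. \tag{B.1}
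$$
For $d=1$, take all $a_g=1$. Otherwise choose them independently and uniformly. For uniform signs, the Paley–Zygmund inequality gives $\mathbb P(|\sum_s\varepsilon_sy_s|\ge\|y\|/2)\ge3/16$. By symmetry, $\mathbb P(|\langle a_g,y\rangle|\ge\|y\|/4)\ge3/32$.

These events are unions of two half-spaces, so they form a class of VC dimension $O(d)$. The expected largest deviation of their empirical frequencies from their probabilities is therefore at most $C\sqrt{d/G}$ (Vershynin 2018, Section 8.3). This is at most $1/32$ for large $K$, which proves (B.1).

**The instance.** Set
$$
d=\min\{T,\max\{1,\lfloor G/K\rfloor\}\},\qquad m=\lfloor\log_2(2T/d)\rfloor .
$$
Then $dm\ge c\Psi(T)$. Create a decision $(I,s)$ for each $s\in[d]$ and each dyadic interval $I\subseteq[0,1)$ longer than $2^{-m}$. Give each probability $1/(2T)$. These sum to less than $1$. The remaining mass goes to a decision whose utilities are all zero. This defines $p$.

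Form $G$ disjoint triples of stakeholders. If $a_g(s)=1$, decision $(I,s)$ gives the members of triple $g$ the left endpoint, the right endpoint and the midpoint of $I$, respectively. All other utilities are zero.

Let $\vartheta_i$ be $(-1)^i$ times the $1$-Wasserstein distance between the empirical distribution of its argument and stakeholder $i$'s utility distribution under $p$. This is an aggregation function of the first kind in Lemma 4.1, with $\Lambda_i=1$. Hence $p$ is $1$-regular and has value $0$.

**The bound.** By repeating a schedule, we may assume that its length $T'$ lies in $(T/2,T]$. Let $w$ be its vector of counts minus $T'p$. Since $T'/(2T)\in(1/4,1/2]$, we have $|w_{I,s}|\ge1/4$. Thus $w_I=(w_{I,s})_s$ has norm at least $\sqrt d/4$.

Put $Z_i(z)=\sum_{\mathbf x}w_{\mathbf x}\mathbf 1\{u_i(\mathbf x)>z\}$ for $z\in[0,1)$. The aggregated utilities satisfy $|y_i|=\|Z_i\|_{L_1}/T'$. For the members $i_1,i_2,i_3$ of triple $g$,
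$$
Y_g:=Z_{i_1}+Z_{i_2}-2Z_{i_3}=\sum_I\langle a_g,w_I\rangle\,\chi_I,
$$
where $\chi_I$ is $-1$ on the left half of $I$, $1$ on the right half, and $0$ elsewhere. So $Y_g$ is the last term of a dyadic martingale, with square function given by $S_g(z)^2=\sum_{I\ni z}\langle a_g,w_I\rangle^2$.

Choose $(g,z)$ uniformly. By (B.1), the number of intervals $I\ni z$ with $|\langle a_g,w_I\rangle|\ge\sqrt d/16$ has mean at least $m/16$. It is at most $m$, so it is at least $m/32$ with probability at least $1/32$.

Burkholder's (1973) weak-type inequality states that $t\,\mathbb P_z(S_g>t)\le3\|Y_g\|_{L_1}$ for all $t>0$. Averaging over $g$ gives $G^{-1}\sum_g\|Y_g\|_{L_1}\ge c\sqrt{dm}$. Hence
$$
\frac1n\sum_i|y_i|\ge c\,\frac{\sqrt{\Psi(T)}}T .
$$
At least a third of the $y_i$ are nonnegative, and at least a third are nonpositive. Their mean $\bar y$ therefore satisfies $|\bar y|\le\sqrt3\,\phi(y)$. It follows that $\frac1n\sum_i|y_i|\le\phi(y)+|\bar y|\le3\phi(y)$, which proves the theorem. ∎
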